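# Raising the Whole Uplift Curve: A Stein Phenomenon for Rankings in Randomized Linear Gaussian Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uplift model is used to rank individuals, and it is judged by its uplift curve. Shrinkage is known to lower the squared error of the double regression estimator. We ask whether the ranking can be improved as well, assuming linear responses and Gaussian errors with a common unknown variance. For a fixed design no uniform improvement exists. We show that randomization reverses this answer. Suppose that there are $p\ge2$ features, that the two groups are completely randomized with at least $2p+2$ members each, and that the target population has a known regular density, for example a log-concave one. For almost every training sample we construct a randomized ranking whose expected uplift curve lies strictly above that of double regression at every targeted fraction, whenever the uplift is not constant. It uses the treatment and control slopes jointly. Rules that see only their difference, the design and the residuals can achieve this if and only if $p\ge4$. For spherically distributed features we also give a closed form estimator whose expected curve is never lower. With Gaussian features, equal groups of total size $n$ and $p/n\to c\in(0,1/2)$, it multiplies the gain over random targeting by a factor which tends to $\sqrt{(1-c)/(1-2c)}$ as the uplift becomes weak.

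## 1 Introduction

An organization that can act on only a part of a population needs to know where to start. Uplift modeling uses a randomized experiment to predict how much the action changes each individual's response. The population is sorted by this prediction and the action goes to the top of the list. The *uplift curve* shows the total effect as a function of the fraction treated [18,21].

A more accurate model need not have a higher curve. Suppose that a charity can telephone one of three donors, and its model predicts that a call raises their gifts by \$8, \$4 and \$2. If the model is overfitted, halving all predictions may remove much of the squared error. The same donor is called, however, and the charity gains nothing. To help with targeting, shrinkage must change the order of the list.

We use the notation of Rudaś and Jaroszewicz [20]. A sample of $n$ individuals with $p$ features is split into treatment and control groups of sizes $n^T,n^C$. The pair of feature matrices $(X^T,X^C)$ is called the *design*, and $'$ denotes transposition. Throughout the paper

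$$y^G=\beta_0^G\mathbf 1+X^G\beta^G+\varepsilon^G,\qquad G\in\{T,C\}.\tag{1}$$

The errors are independent $N(0,\sigma^2)$ variables, independent of the design. All coefficients and $\sigma>0$ are unknown. The uplift at $x$ is $\beta_0^U+x'\beta^U$, where $\beta_0^U=\beta_0^T-\beta_0^C$ and $\beta^U=\beta^T-\beta^C$.

Let $A^G$ be the inverse of the centered cross-product matrix of $X^G$, which we assume to exist. Given the design, the least squares slopes are $\hat\beta^G\sim N(\beta^G,\sigma^2A^G)$. The *double regression* estimator is

$$\hat\beta^U_d=\hat\beta^T-\hat\beta^C\sim N(\beta^U,\sigma^2A),\qquad A=A^T+A^C.$$

The pooled variance estimator $\hat\sigma^2$ has $m=n-2p-2$ degrees of freedom.

The features of the target population have a known law $P$ with a density and a finite mean. A *ranking* is a family of functions $\pi_q:\mathbb R^p\to[0,1]$, nondecreasing in $q\in(0,1)$, with $\int\pi_q\,dP=q$. Here $\pi_q(x)$ is the probability that an individual with features $x$ is placed in the top fraction $q$. A *rule* chooses a ranking from the training data. Its expected uplift curve is

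$$\mathcal U(q)=q\beta^U_0+\mathrm E\,\beta^{U\prime}a_q(\pi),\qquad a_q(\pi)=\int x\,\pi_q(x)\,dP(x).\tag{2}$$

For a unit vector $v$, we write $a_q(v)$ when the population is sorted by decreasing $v'x$. Every ranking satisfies

$$v'a_q(\pi)\le v'a_q(v).\tag{3}$$

Let $\mathcal U_d$ be the expected curve obtained by sorting by $x'\hat\beta_d^U$. If $\beta^U=0$, all rules have the same curve. We say that a rule *raises the curve* if $\mathcal U(q)>\mathcal U_d(q)$ for every $q\in(0,1)$ and all parameter values with $\beta^U\ne0$. Such a rule is better for every fixed budget at once, and hence also in the area under the curve.

The goal of this paper is to find out when the curve can be raised. It cannot be done conditionally on the design. We prove that it can be done, under mild conditions and already with two features, when the expectation includes the random assignment. With two or three features it cannot be done by post-processing $\hat\beta^U_d$. We then give an explicit estimator for spherically distributed features and compute its gain in the Gaussian case.

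### 1.1 Literature overview

Linear uplift regression was analyzed in [19]. The paper [20] introduced estimators $\alpha^T\hat\beta^T-\alpha^C\hat\beta^C$ with jointly chosen factors. It proved a reduction in squared error for orthogonal designs, unit variances and $p\ge6$. In its experiments joint shrinkage helped, while direct shrinkage of $\hat\beta_d^U$ did not. That contrast suggested Theorems 1 and 2 below.

For decisions, the closest result is negative. Basu, Nguyen and Sun [2], extending [8], proved that optimizing an estimated linear objective over a compact set is admissible in every dimension, when the estimate is Gaussian with a fixed covariance. Each point of an uplift curve is such a problem. Positive results on shrinkage for treatment choice use other criteria, such as maximum regret [13] or regret relative to the best member of a class of rules [7]. We know of no earlier rule that improves an entire uplift curve for all parameter values.

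That averaging over a random design can destroy admissibility is the ancillarity paradox of Brown [6]. Spiess [22] applies a related idea to treatment effects. Both works concern squared error. Rankings present two further difficulties: rescaling an estimate has no effect, and one ranking must improve a continuum of criteria. Our explicit estimator is related to adaptive ridge regression [12], and its limiting gain is a random matrix quantity of the kind studied in [9]. What is new about it is the finite sample guarantee for the curve.

Section 2 recalls the tools and treats fixed designs. Section 3 states the main results, Section 4 computes the size of the improvement, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Shrinkage and ranking for a fixed design

### 2.1 Classical identities

We use three identities, valid when the expectations exist. If $Y,Z$ are jointly Gaussian and $f$ is weakly differentiable, then [23]

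$$\mathrm E\,(Y-\mathrm EY)f(Z)=\operatorname{Cov}(Y,Z)\,\mathrm E\,\nabla f(Z).\tag{4}$$

If $Y\sim N_k(\theta,\Sigma)$, then [4]

$$\mathrm E\,Yf(Y'\Sigma^{-1}Y)=\theta\,\mathrm E f\big(\chi^2_{k+2}(\theta'\Sigma^{-1}\theta)\big),\tag{5}$$

where $\chi^2_j(x)$ is a chi-squared variable with noncentrality $x$. If $V\sim\sigma^2\chi^2_m/m$ and $f$ is bounded and locally Lipschitz on $(0,\infty)$, then [10]

$$\mathrm E\,Vf(V)=\sigma^2\,\mathrm E\big[f(V)+\tfrac2mVf'(V)\big].\tag{6}$$

### 2.2 No improvement is possible

The following is the argument of [2] in our setting.

**Proposition 1** *Fix the design and $q$. If a rule has $\mathcal U(q)\ge\mathcal U_d(q)$ for all parameter values, then equality holds for all of them.*

*Proof.* Write $\hat\beta^U_d=Hy$, where $y$ contains all responses. Then $\mathrm Ey=\mu+H'A^{-1}\beta^U$ with $H\mu=0$. Fix $\mu$ and $\sigma$, and give $\beta^U$ the prior $N(0,\sigma^2A)$. The posterior mean is $\hat\beta^U_d/2$. By (2) and (3), the prior mean of $\mathcal U(q)-\mathcal U_d(q)$ is at most zero. This difference is continuous and nonnegative, so it vanishes. ∎

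The prior in this proof has the same shape as $A$. In a randomized experiment $A$ changes with the assignment, and the true coefficients cannot change with it. We now exploit this.

## 3 Raising the uplift curve

From now on the expectation in (2) includes the randomness of the design.

### 3.1 Joint and direct rules

We make one assumption on the experiment and one on the population.

**(D)** The features of the $n\ge4p+4$ training individuals are fixed, and the assignment is drawn from a known distribution. The pairs $(A^T,A^C)$ that occur with positive probability span the space of all pairs of symmetric $p\times p$ matrices.

**(P)** The law $P$ is concentrated on an open convex set, on which its density is locally bounded away from zero. The densities of the projections $v'x$, $\|v\|=1$, have a common upper bound.

Assumption (P) holds for all log-concave densities and all finite mixtures of nondegenerate Gaussians. The training sample need not come from $P$. Assumption (D) holds generically.

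**Proposition 2** *Under complete randomization with $n^T,n^C\ge2p+2$, assumption (D) holds for Lebesgue almost every training sample.*

Our main result is the following.

**Theorem 1** *Assume (1), (D), (P) and $p\ge2$. There are a rule and a function $\psi_0:(0,1)\to(0,\infty)$ such that, for all $q$ and all parameter values,*

$$\mathcal U(q)-\mathcal U_d(q)\ \ge\ \psi_0(q)\,\frac{\sigma^4\,\|\beta^U\|^2}{\big(\sigma^2+\|\beta^T\|^2+\|\beta^C\|^2\big)^{5/2}}.$$

*In particular, this rule raises the curve.*

The rule is constructed in Appendix A. It computes a small rotation of $\hat\beta_d^U$ from both fitted slopes and the realized assignment. It then rearranges the list so that the rotation has the same effect at every $q$, up to a positive factor. The constants in this general construction are small, and we do not optimize them.

Call a rule *direct* if it depends on the data only through $\hat\beta^U_d$, the design and the residuals. The James–Stein uplift estimator of [20], applied to the slopes, gives a direct rule. The jointly shrunk estimator does not.

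**Theorem 2** *Assume (1), (D) and (P).*

1. *If $p\ge4$, there is a direct rule that raises the curve.*
2. *If $p\in\{2,3\}$ and, for some $q$, a direct rule has $\mathcal U(q)\ge\mathcal U_d(q)$ for all parameter values, then equality holds for all of them.*

Both theorems reflect one count: the construction needs at least four coefficients to shrink. A direct rule has $p$ of them and a joint rule has $2p$.

### 3.2 A closed form estimator

When the features are spherically distributed, a linear score suffices. Elliptical laws with a known common shape reduce to this case by a linear change of variables.

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $A$ and let $\bar\lambda$ be their mean. Put

$$S=A-\bar\lambda I,\qquad\kappa=\bar\lambda/\lambda_1,\qquad\eta=\frac{\big(1-16\kappa^2\|S\|^2/\operatorname{Tr}S^2\big)_+}{1+10\kappa/m},$$

where $\|S\|$ is the operator norm. These quantities depend only on the design.

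**Definition 1** *Let*

$$t=\Big(\frac{\|\hat\beta^U_d\|^2}{p\hat\sigma^2}-\bar\lambda\Big)_+,\qquad R=(tI+A)^{-1},\qquad\Lambda=-\operatorname{Tr}(SR),$$

*and let $w$ be the component of $R\hat\beta^U_d$ orthogonal to $\hat\beta^U_d$. The* rotated uplift estimator *is*

$$\hat\beta^U_{rot}=\hat\beta^U_d+\eta\,\hat\sigma^2\Lambda\,\frac{w}{\|w\|^2}.$$

The correction has the form of the James–Stein correction [14], but it is perpendicular to the estimate. Let $\mathcal U_{rot}$ be the expected curve obtained by sorting by $x'\hat\beta^U_{rot}$.

**Theorem 3** *Assume (1) with $p\ge2$, fixed group sizes $n^T,n^C\ge p+1$, and $m\ge1$. Suppose that the rows of $X^T$ and $X^C$ are drawn independently from a spherically symmetric density, and that $P$ is spherically symmetric. The centers are arbitrary. Then $\mathcal U_{rot}(q)\ge\mathcal U_d(q)$ for all $q$ and all parameter values. If $\eta>0$ with positive probability, the rotated estimator raises the curve.*

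The factor $\eta$ is conservative and always vanishes for $p\le16$. This estimator is meant for models with many features.

## 4 Size of the improvement

For a centered population, random targeting has the curve $q\beta_0^U$. Write $\mathcal G(q)=\mathcal U(q)-q\beta^U_0$ for the gain over it.

**Theorem 4** *In Theorem 3, let the training features and the population both be $N(0,I_p)$, and let $n^T=n^C$. Fix $\sigma$ and $\rho>0$, and let $p\to\infty$ with $p/n\to c\in(0,1/2)$. Denote by $\nu$ the limiting eigenvalue distribution of $pA$.*

1. *If $\|\beta^U\|^2/\sigma^2\to\rho$, then for every $q$*
$$\frac{\mathcal G_{rot}(q)}{\mathcal G_d(q)}\to F(\rho)=\Big(\int(\rho+b)\,d\nu(b)\int\frac{d\nu(b)}{\rho+b}\Big)^{1/2}>1,\qquad\lim_{\rho\downarrow0}F(\rho)=\sqrt{\frac{1-c}{1-2c}}.$$
2. *For every sequence of direct rules, every $q$ and every $\delta>0$,*
$$\limsup_{p\to\infty}\ \inf_{|\|\beta^U\|^2/\sigma^2-\rho|\le\delta}\big(\mathcal U(q)-\mathcal U_{rot}(q)\big)\le0.$$

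In the limit of weak uplift, the gain rises by 6% when $c=0.1$, by 22% when $c=0.25$ and by 73% when $c=0.4$. The factor is unbounded as $c\to1/2$. By part 2, no direct rule does asymptotically better on a whole shell of signal strengths, even if it is told $\rho$.

## 5 Conclusions and future work

Under (1), (D) and (P), the ranking produced by double regression with two or more features is inadmissible, simultaneously at all budgets. The improvement comes from the randomness of the design and disappears when we condition on it. With two or three features, the difference of the fitted slopes does not carry enough information to obtain it.

Our proofs need Gaussian errors with a common variance and continuously distributed features. Unequal unknown variances and categorical features remain open. We also do not know whether two separately fitted models can raise the curve when $p\le3$. We have not evaluated the rules on data.

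## A Proofs of Theorem 1, Theorem 2(1) and Proposition 2

In the appendices we abbreviate $\beta=\beta^U$ and $\hat\beta=\hat\beta^U_d$. Constants $C$ may change from line to line. They never depend on the unknown parameters.

### A.1 Moving all points of the curve together

**Lemma 1** *Assume (P) and $p\ge2$. There is a function $\psi:(0,1)\to(0,\infty)$ with the following property. For every unit vector $u$, every $h\perp u$ and every $\ell$ with $\|h\|^2\le\ell\le1$, there is a ranking $\pi$, measurable in $(u,h,\ell)$, such that*

$$a_q(\pi)=a_q(u)+\psi(q)(h-\ell u)\quad\text{for all }q.\tag{7}$$

*Proof.* We may assume $\ell>0$. Fix an integer $j\ge3$ and put $\varphi(q)=(\min(q,1-q)-1/j)_+$. It suffices to obtain (7) with $\psi$ a positive multiple of $\varphi^2$. Indeed, mixtures of rankings are rankings and $a_q$ is linear, so we can then mix over $j$ with weights $2^{2-j}$.

*A tube in the population.* Choose a compact convex set $K$ inside the open set of (P), with $P(K)>1-1/j$. The density $f$ of $P$ is at least some $f_0>0$ on a $\delta$-neighborhood of $K$. By (P), the function $G(\tau)=P(u'x>\tau)$ is $M$-Lipschitz, with $M$ independent of $u$.

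Let $x_-$ and $x_+$ minimize and maximize $u'x$ on $K$, with ties broken lexicographically, and put $t_\pm=u'x_\pm$. Then $t_+-t_-\ge P(K)/M$. Hence $e=(x_+-x_-)/(t_+-t_-)$ satisfies $u'e=1$ and $\|e\|\le B$, with $B$ independent of $u$. The function $\Psi=\varphi\circ G$ is $M$-Lipschitz, lies in $[0,1]$ and vanishes outside $(t_-,t_+)$.

Consider the tube

$$x=x_-+(t-t_-)e+\zeta,\qquad t\in[t_-,t_+],\quad\zeta\perp u,\quad\|\zeta\|\le\delta,$$

in which $u'x=t$. Mark an individual in the tube with probability $f_0/f(x)$. The marked individuals have measure $\gamma\,dt$ times the uniform law of $\zeta$, where $\gamma>0$ does not depend on $u$.

*A rearrangement.* Give each marked individual a symmetric sign $\xi=\pm1$, with $(\xi,\zeta)$ independent of $t$. Let $w\ge0$ be 1-Lipschitz and vanish outside $(t_-,t_+)$. For $\tau=G^{-1}(q)$, put a marked individual in the top fraction $q$ if $t>\tau-\xi w(\tau)$. For all other individuals keep the condition $u'x>\tau$.

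These sets are nested, because $\tau\pm w(\tau)$ is nondecreasing. If $w(\tau)>0$, the interval $[\tau-w(\tau),\tau+w(\tau)]$ lies in $[t_-,t_+]$. Thus mass $\gamma w(\tau)/2$ enters the top fraction and the same mass leaves it, so we have a ranking. Subtracting the first moments of these two parts shows that $a_q$ changes by

$$\gamma\big(w(\tau)\,\mathrm E\,\xi\zeta-\tfrac12w(\tau)^2e\big).\tag{8}$$

If $\xi=\operatorname{sign}(v'\zeta)$ for a unit vector $v\perp u$, then $\mathrm E\,\xi\zeta=\mu v$ for a constant $\mu>0$. If $\xi$ is an independent coin, then $\mathrm E\,\xi\zeta=0$.

*Combining two rearrangements.* Put $g=h+\ell(e-u)$. Then $g\perp u$ and $\|g\|\le(1+B)\sqrt\ell$. Define

$$w_1=\frac{\epsilon^2\|g\|}{2\mu}\Psi^2,\qquad w_2=\epsilon\sqrt\ell\,\Psi\sqrt{1-\frac{\epsilon^2\|g\|^2}{4\mu^2\ell}\Psi^2}.$$

For a small $\epsilon>0$ independent of $(u,h,\ell)$, both functions are well defined and 1-Lipschitz. Moreover $w_1^2+w_2^2=\epsilon^2\ell\Psi^2$.

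Take the equal mixture of two rearrangements. The first uses $w_1$ and $v=g/\|g\|$, and does nothing if $g=0$. The second uses $w_2$ and a coin. By (8), $a_q$ changes by

$$\tfrac14\gamma\epsilon^2\varphi(q)^2(g-\ell e)=\tfrac14\gamma\epsilon^2\varphi(q)^2(h-\ell u).\qquad∎$$

### A.2 What randomization provides

**Lemma 2** *Assume (D) and $p\ge2$. To each pair of traceless matrices $N^T,N^C$ one can assign an antisymmetric matrix $\Omega$, depending on the assignment and linearly on the pair, so that*

$$\mathrm E\,\Omega A^T=N^T,\qquad\mathrm E\,\Omega A^C=-N^C.$$

*Proof.* By (D), for any symmetric $S_1,S_2$ there is a real function $g$ of the assignment with $\mathrm E\,gA^T=S_1$ and $\mathrm E\,gA^C=S_2$. For antisymmetric $J$, the choice $\Omega=gJ$ gives the expectations $JS_1$ and $JS_2$.

Such products span the traceless matrices. Indeed, for $J=e_ie_j'-e_je_i'$ with $i\ne j$,

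$$Je_je_j'=e_ie_j',\qquad J(e_ie_j'+e_je_i')=e_ie_i'-e_je_j'.$$

Choose $\Omega$ for each element of a basis of pairs and extend linearly. ∎

### A.3 The rule and its gain

We treat two cases together.

- In the *joint* case, $k=2p$, $\theta=(\beta^T,\beta^C)$ and $\hat\theta=(\hat\beta^T,\hat\beta^C)$.
- In the *direct* case, $k=p$, $\theta=\beta$ and $\hat\theta=\hat\beta$.

Under the hypotheses of Theorem 1 and Theorem 2(1), respectively, $k\ge4$.

**Step 1: equalizing the noise.** Adding noise to standardize a covariance is a familiar device; see for example [15]. We take the noise from the residuals. Let $z\sim N_m(0,\sigma^2I)$ be their coordinates in an orthonormal basis of the residual space. Since $m\ge2p+2$, we can take from $z$ two blocks $z^T,z^C$ of length $p$ and two further coordinates. Let $s^2$ be the sum of squares of the last two.

There are finitely many assignments, so we can choose $L$ with $A^T,A^C\preceq LI$ for all of them. Put

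$$b^G=\hat\beta^G+(LI-A^G)^{1/2}z^G,\qquad b^U=b^T-b^C.$$

Given the assignment, $b^T,b^C,s$ are independent and $b^G\sim N(\beta^G,L\sigma^2I)$. Hence $(b^T,b^C,s)$ is independent of the assignment. The conditional covariances

$$\operatorname{Cov}(\hat\beta,b^T)=\sigma^2A^T,\qquad\operatorname{Cov}(\hat\beta,b^C)=-\sigma^2A^C$$

still depend on it. Let $b=(b^T,b^C)$ in the joint case and $b=b^U$ in the direct case. Then $b\sim N_k(\theta,L_1\sigma^2I)$, with $L_1=L$ or $L_1=2L$, respectively.

**Step 2: two traceless fields.** Define

$$\phi=\frac{s^2}{(s^2+\|b\|^2)^{5/2}},\qquad K(v)=b^Uv'+\frac{v\,b^{U\prime}-(v'b^U)I}{p-1}.$$

Then $\operatorname{Tr}K(v)=0$ and $K(v)v=\|v\|^2b^U$. In the joint case put $N^G=\phi K(b^G)$. In the direct case put $N^T=\phi K(b^U)$ and $N^C=0$.

Write $(\operatorname{div}_GN)_i=\sum_j\partial N_{ij}/\partial b^G_j$. Differentiation gives

$$\operatorname{div}_TK(b^T)=pb^U+2b^T,\qquad\operatorname{div}_CK(b^C)=pb^U-2b^C,\qquad\operatorname{div}_TK(b^U)=(p+2)b^U.$$

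Together with $K(v)v=\|v\|^2b^U$, this yields in both cases

$$\operatorname{div}_TN^T+\operatorname{div}_CN^C=\Big(k+2-\frac{5\|b\|^2}{s^2+\|b\|^2}\Big)\phi\,b^U.\tag{9}$$

The bracket is at least $k-3\ge1$. Let $\Omega$ be the matrix that Lemma 2 assigns to $(N^T,N^C)$. It satisfies $\|\Omega\|\le Cs^2(s^2+\|b\|^2)^{-3/2}\le C/s$, and its derivatives in $b$ are at most $C\|b\|^{-2}$. Both bounds are integrable.

**Step 3: the rule.** Let $\bar\Omega$ be the average of $\Omega$ over the direction of $z$, with $\|z\|$, the fitted slopes and the assignment held fixed. This is a conditional expectation that involves no unknown parameter.

Let $\sigma^2\Sigma$ be the covariance of $\hat\theta$ given the assignment, and put $Q=\hat\theta'\Sigma^{-1}\hat\theta$. This is comparable to $\|\hat\theta\|^2$. We claim that

$$\|\bar\Omega\|\le C\|z\|^2(\|z\|^2+Q)^{-3/2}.\tag{10}$$

We have $\|b-\hat\theta\|\le\sqrt{2L}\|z\|$. If $\|\hat\theta\|\ge2\sqrt{2L}\|z\|$, then $\|b\|\ge\|\hat\theta\|/2$ and $\|\Omega\|\le C\|z\|^2/\|\hat\theta\|^3$. Otherwise we use $\|\Omega\|\le C/s$, whose average over directions is $C/\|z\|$. This proves (10).

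Put $u=\hat\beta/\|\hat\beta\|$ and

$$h=\epsilon\,\bar\Omega\hat\beta,\qquad\ell=C_1\epsilon^2\,\frac{\|\hat\beta\|\,\|z\|^4}{(\|z\|^2+Q)^{5/2}}.$$

Antisymmetry gives $h\perp u$. By (10) and $\|\hat\beta\|\le C\sqrt Q$, we can fix $C_1$ so that $\|h\|^2\le\ell$. Then $\ell\le1$ for all small $\epsilon>0$. Our rule is the ranking of Lemma 1 for this $(u,h,\ell)$. In the direct case it is a direct rule. By (2) and (7),

$$\mathcal U(q)-\mathcal U_d(q)=\psi(q)\big(\mathrm E\,\beta'h-\mathrm E\,\ell\beta'u\big).\tag{11}$$

**Step 4: the two expectations.** The triple $(u,h,\ell)$ is unchanged when the responses are rescaled, so we may take $\sigma=1$. Since $\beta'\Omega\beta=0$, applying (4) conditionally on the assignment and $s$ gives

$$\mathrm E\,\beta'h=\epsilon\,\mathrm E\,\beta'\Omega(\hat\beta-\beta)=\epsilon\,\beta'\,\mathrm E\big[\operatorname{div}_T(\Omega A^T)-\operatorname{div}_C(\Omega A^C)\big].$$

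By Step 1 we may average over the assignment with $(b^T,b^C,s)$ held fixed. Lemma 2 then replaces the expression in square brackets by (9). Applying (5) to $b$, and then Jensen's inequality, we obtain

$$\mathrm E\,\beta'h\ge\epsilon\|\beta\|^2\,\mathrm E\frac{s^2}{\big(s^2+L_1\chi^2_{k+2}(\|\theta\|^2/L_1)\big)^{5/2}}\ge\frac{c_1\epsilon\|\beta\|^2}{(1+\|\theta\|^2)^{5/2}}$$

for a constant $c_1>0$.

Next apply (5) to $\hat\theta$, conditionally on the assignment and $z$:

$$\mathrm E\,\ell\beta'u=C_1\epsilon^2\|\beta\|^2\,\mathrm E\frac{\|z\|^4}{\big(\|z\|^2+\chi^2_{k+2}(\theta'\Sigma^{-1}\theta)\big)^{5/2}}\le\frac{C_2\epsilon^2\|\beta\|^2}{(1+\|\theta\|^2)^{5/2}}.$$

Here we used $\mathrm E\|Y\|^{-5}\le C(1+\|\mathrm EY\|)^{-5}$ for a Gaussian $Y$ with identity covariance in dimension $k+2\ge6$. To see this bound, note that $\|y\|^{-5}$ is locally integrable and split the expectation at $\|Y\|=\|\mathrm EY\|/2$.

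Take $\epsilon\le c_1/(2C_2)$ in (11) and restore $\sigma$. This proves Theorem 1 and Theorem 2(1). ∎

### A.4 Proof of Proposition 2

For almost every sample, all the matrices $A^G$ exist. The spanning condition says that some determinant, which is a rational function of the sample, is nonzero. It therefore suffices to find one sample and some assignments whose pairs span.

Take two clusters of $p+1$ points, with mean zero and cross-product matrices $I$ and $I/2$. Add the points $\sqrt\epsilon\,e_1,\dots,\sqrt\epsilon\,e_p$, and put all remaining points at zero. For $J\subseteq\{1,\dots,p\}$, assign one cluster to each group. Assign $\sqrt\epsilon\,e_i$ to treatment exactly when $i\in J$, and fill both groups with zeros.

The centered cross-product matrix of each group is that of its cluster plus $\epsilon E^T_J$ or $\epsilon E^C_{J^c}$, respectively, where

$$E^G_J=\sum_{i\in J}e_ie_i'-\frac1{n^G}\Big(\sum_{i\in J}e_i\Big)\Big(\sum_{i\in J}e_i\Big)'.$$

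Subtract the pair $(A^T,A^C)$ for $J$ from the pair for the empty set, divide by $\epsilon$ and let $\epsilon\to0$. The two placements of the clusters give the limits $(E,4E^*)$ and $(4E,E^*)$, where $E=E^T_J$ and $E^*=E^C_{J^c}-E^C_{\{1,\dots,p\}}$.

The span of these limits contains every $(E_J^T,0)$ and every $(0,E_J^C)$. The matrices $E^G_J$ with $|J|\le2$ span the symmetric matrices. Spanning is an open condition, so it holds for small $\epsilon>0$. ∎

## B Proof of Theorem 2(2)

We use Blyth's method [3], with slowly varying priors as in [5]. Fix $q$ and $\sigma$. For a direct rule, $\Delta(\beta)=\mathcal U(q)-\mathcal U_d(q)$ is a continuous function of $\beta$ alone. Suppose that $\Delta\ge0$.

**A curvature bound.** The function $\Phi(y)=\sup_\pi y'a_q(\pi)$ is convex, Lipschitz and positively homogeneous. Put

$$D_y(g)=\Phi(y+g)-(y+g)'a_q(y/\|y\|),\qquad D^*(y,t)=\sup_{\|g\|\le t}D_y(g).$$

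We claim that for all $r,t>0$

$$\int_{\|u\|=1}D^*(ru,t)\,du\le Ct^2/r.\tag{12}$$

Since $D^*(ru,t)=rD^*(u,t/r)$, we may take $r=1$. For $t\ge1$ the claim follows from the Lipschitz property.

Let $t<1$, and let $k_t$ be the uniform density on the ball of radius $2t$. The function $D_y$ is convex and nonnegative. Its value at $g$ is at most its average over the ball of radius $t$ around $g$. Since $\Phi(y)=y'a_q(y/\|y\|)$ by (3), it follows that

$$D^*(y,t)\le2^p\int D_y\,k_t=2^p(\Phi*k_t-\Phi)(y).$$

Take a smooth, compactly supported $\chi\ge0$ equal to 1 on the unit ball. Then

$$\int_{\|y\|\le1}D^*(y,t)\,dy\le2^p\int\Phi\,(\chi*k_t-\chi)\le Ct^2.$$

Finally, $D^*(ru,t)\ge rD^*(u,t)$ for $r\le1$, which gives (12).

**The priors.** For $0<\epsilon<1$ put $\delta=\epsilon^{1/\epsilon}$ and

$$g_\epsilon(\beta)=(1+\|\beta\|)^{-\epsilon}e^{-\delta\|\beta\|},\qquad\omega(\beta)=\frac\epsilon{1+\|\beta\|}+\delta.$$

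We have $\|\nabla g_\epsilon\|\le\omega g_\epsilon$ and $\omega(y+z)\le(1+\|z\|)\omega(y)$, and $\log g_\epsilon$ is 2-Lipschitz. Let $M$ be the convolution of $g_\epsilon$ with $N(0,\sigma^2A)$. Uniformly in $\epsilon$ and in the finitely many assignments,

$$g_\epsilon/C\le M\le Cg_\epsilon,\qquad\|\nabla M\|\le C\omega g_\epsilon.$$

Given $\hat\beta=y$, the design and the residuals, the posterior mean of $\beta$ is $y+\sigma^2A\nabla M(y)/M(y)$. It lies within $C\omega(y)$ of $y$. The posterior advantage of any ranking over double regression is thus at most $D^*(y,C\omega(y))$.

For $p\in\{2,3\}$ we have $r^{p-2}\le1+r$, so (12) gives

$$\int\Delta\,g_\epsilon\le C\int_0^\infty\Big(\frac{\epsilon^2}{(1+r)^2}+\delta^2\Big)(1+r)^{1-\epsilon}e^{-\delta r}\,dr\le C(\epsilon+\delta^\epsilon)=2C\epsilon.$$

As $\epsilon\to0$, $g_\epsilon\to1$ pointwise. Fatou's lemma and continuity give $\Delta\equiv0$. ∎

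## C Proof of Theorem 3

If $P$ is spherical with center $x_0$, then $a_q(v)=qx_0+\psi(q)v$ with $\psi(q)>0$. Write $y=\hat\beta$, $r=\|y\|$, $u=y/r$ and $V=\hat\sigma^2$. Let $\tilde u$ be the direction of $\hat\beta^U_{rot}$ and put $h=\tilde u-u$. Then

$$\mathcal U_{rot}(q)-\mathcal U_d(q)=\psi(q)\,\mathrm E\,\beta'h.$$

For fixed $A$, let $H(\beta)=\mathrm E[h\mid A]$, and let $g_A(\varrho)$ be the average of $\beta'H(\beta)$ over the sphere $\|\beta\|=\varrho$. The law of $A$ is orthogonally invariant and the estimator is orthogonally equivariant. Hence $\mathrm E\,\beta'h=\mathrm E\,g_A(\|\beta\|)$.

If $\eta=0$, then $h=0$. The eigenvalues of $A$ are almost surely distinct. We therefore fix $A$ with distinct eigenvalues and $\eta>0$, which forces $p>16$, and prove that $g_A(\varrho)>0$ for $\varrho>0$.

**Step 1: notation.** Put

$$\mu=u'Ru,\qquad z=Ru-\mu u=w/r,\qquad\omega=\|z\|,\qquad v=z/\omega.$$

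Then $\tilde u=cu+sv$, where in this appendix $c=\cos\vartheta$, $s=\sin\vartheta$ and

$$\tan\vartheta=\frac{\eta V\Lambda}{r^2\omega}.$$

Let $\Delta$ be the difference between the extreme eigenvalues of $R$. Then $\omega\le\Delta/2$ and $\|R-\mu I\|\le\Delta$. Also

$$\Lambda=\sum_i\frac{(\lambda_i-\bar\lambda)^2}{(t+\bar\lambda)(t+\lambda_i)},\qquad\Delta=\frac{\lambda_p-\lambda_1}{(t+\lambda_1)(t+\lambda_p)},\qquad\text{so}\quad\frac\Delta\Lambda\le\frac{2\kappa\|S\|}{\operatorname{Tr}S^2}.\tag{13}$$

**Step 2: derivatives with $t$ fixed.** For a vector field $F(y)$ write $\mathcal DF=\operatorname{Tr}(S\nabla F)$. Put $\xi=(R-\mu I)v+\omega u$, so that $\|\xi\|\le3\Delta/2$. Differentiation gives

$$\nabla z=\frac{(R-\mu I)(I-uu')-2uz'}r,\qquad\nabla\omega=\frac{\xi-2\omega u}r,\qquad\nabla\vartheta=-\frac{sc}{r\omega}\,\xi.$$

Since $\operatorname{Tr}S=0$,

$$\mathcal Du=-\frac{u'Su}r,\qquad\mathcal Dv=-\frac{\Lambda+\omega v'Su+v'S\xi}{r\omega}.$$

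We have $\mathcal Dh=(c-1)\mathcal Du+s\mathcal Dv+(cv-su)'S\nabla\vartheta$. Thus, with $t$ fixed,

$$-\mathcal Dh=\frac s{r\omega}\Big[\Lambda+\omega\Big(v-\frac{1-c}su\Big)'Su+\big(v+c(cv-su)\big)'S\xi\Big]\ge\frac s{r\omega}\big(\Lambda-4\|S\|\Delta\big).\tag{14}$$

**Step 3: the dependence on $t$.** In the eigenbasis of $A$, with $R_i=(t+\lambda_i)^{-1}$,

$$\omega^2=\tfrac12\sum_{i,j}u_i^2u_j^2(R_i-R_j)^2,\qquad\|\partial_tz\|^2=\tfrac12\sum_{i,j}u_i^2u_j^2(R_i^2-R_j^2)^2,$$

$$\Lambda=\frac1{2p}\sum_{i,j}(\lambda_i-\lambda_j)^2R_iR_j.$$

Since $R_i-R_j=(\lambda_j-\lambda_i)R_iR_j$, both $\partial_t\log\omega$ and $\partial_t\log\Lambda$ lie in $[-2R_1,0]$. Also $\|\partial_tv\|\le\|\partial_tz\|/\omega\le2R_1$. Consequently

$$|\partial_t\log(\Lambda/\omega)|\le2R_1,\qquad\|\partial_th\|\le4sR_1.\tag{15}$$

Definition 1 gives $\|\nabla t\|\le2(t+\bar\lambda)/r$ and $|V\partial_Vt|\le t+\bar\lambda$ almost everywhere. Moreover $(t+\bar\lambda)R_1\le\kappa$. The dependence of $t$ on $y$ therefore changes $\mathcal Dh$ by at most

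$$\frac{8\kappa\|S\|s}r\le\frac{4\kappa\|S\|\Delta s}{r\omega}.$$

Put $\Xi=s\Lambda/(r\omega)>0$ and $\zeta=1-16\kappa^2\|S\|^2/\operatorname{Tr}S^2>0$. By (13) and (14), the full derivative satisfies $-\mathcal Dh\ge\zeta\Xi$. In addition,

$$-y'h=r(1-c)\le\tfrac12rs\tan\vartheta=\tfrac12\eta V\Xi.$$

**Step 4: expectations.** Let $Z$ be the union of the $p$ lines spanned by eigenvectors of $A$. The gaps between eigenvalues of $R$ are at least $\Delta/C$, with $C$ depending only on $A$. Hence $r\omega\ge\Delta\operatorname{dist}(y,Z)/C$.

The formulas above now bound both $\Xi$ and $\|\nabla h\|$ by $C/\operatorname{dist}(y,Z)$, which has finite Gaussian expectation. The bounded field $h$ is locally Lipschitz off $Z$, and almost every line parallel to a coordinate axis misses $Z$. So $h$ is weakly differentiable [11], and (4) applies.

By (15), $|V\partial_V\log\Xi|\le2\kappa+(1+2\kappa)\le5\kappa$. Identity (6) gives $\mathrm E\,V\Xi\le\sigma^2(1+10\kappa/m)\,\mathrm E\,\Xi$. Using (4) with $A=S+\bar\lambda I$, we obtain for every $\beta$

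$$\beta'H(\beta)+\sigma^2\bar\lambda\operatorname{div}H(\beta)=\mathrm E\big[y'h-\sigma^2\mathcal Dh\big]\ge\tfrac12\sigma^2\zeta\,\mathrm E\,\Xi>0.\tag{16}$$

**Step 5: removing the divergence.** Let $\Gamma(\varrho)=\varrho^{p-2}g_A(\varrho)$. By the divergence theorem, the average of $\operatorname{div}H$ over the sphere of radius $\varrho$ is $\varrho^{1-p}\,d\Gamma/d\varrho$. Averaging (16) over this sphere gives

$$\varrho\,\Gamma+\sigma^2\bar\lambda\,\frac{d\Gamma}{d\varrho}>0.$$

Thus $\exp\big(\varrho^2/(2\sigma^2\bar\lambda)\big)\Gamma(\varrho)$ is strictly increasing. It vanishes at zero, so $g_A(\varrho)>0$ for $\varrho>0$. ∎

## D Proof of Theorem 4

Take $\sigma=1$ and put $B=pA$. The matrices $W^G=(A^G)^{-1}$ are independent Wishart matrices with $n/2-1$ degrees of freedom.

We use two published facts. By the Marchenko–Pastur and Bai–Yin theorems [1], the spectral distribution of $W^G/p$ converges, and its extreme eigenvalues have finite positive limits. By [17], the spectral distribution of a sum of independent orthogonally invariant matrices converges when the summands have bounded norms and convergent spectral distributions. Hence $\nu$ exists, and the spectrum of $B$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one.

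**Two moments of $\nu$.** The mean of the inverse Marchenko–Pastur law gives $\int b\,d\nu=4c/(1-2c)$.

Put $N=n-2$. Write $W^T,W^C$ as the cross-product matrices of the two halves of an $N\times p$ standard Gaussian matrix $Z$. Let $\Pi$ project on its column space and let $J=\operatorname{diag}(I,-I)$. Then

$$4A^{-1}=Z'J(I-\Pi)JZ.$$

The polar factors of $Z$ are independent [16], so $\mathrm E[ZZ'\mid\Pi]=N\Pi$. Therefore

$$4\,\mathrm E\operatorname{Tr}A^{-1}=N\big(p-\mathrm E\operatorname{Tr}(J\Pi J\Pi)\big)=N\big(p-N\,\mathrm E\Pi_{11}^2+N\,\mathrm E\Pi_{12}^2\big).$$

Here $\mathrm E\Pi_{11}^2\to c^2$ and $\mathrm E\Pi_{12}^2\le1/(N-1)$. The bound $A^{-1}\preceq W^T$ gives uniform integrability, so $\int b^{-1}d\nu=(1-c)/(4c)$.

The product of the two moments is $(1-c)/(1-2c)$, which gives the limit of $F$ at zero. The product exceeds one, so $\nu$ is not a point mass. Jensen's inequality then gives $F(\rho)>1$. It also follows that $\|S\|^2/\operatorname{Tr}S^2\to0$, and hence $\eta\to1$, in probability.

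**Part 1.** All limits of random quantities below are in probability. Orthogonal invariance of $B$ and Chebyshev's inequality give, for continuous $f$,

$$\hat\beta'f(B)\hat\beta\to\int(\rho+b)f(b)\,d\nu,\qquad\beta'f(B)\hat\beta\to\rho\int f\,d\nu.$$

Put $e_\pm=\int(\rho+b)^{\pm1}d\nu$. Then $\|\hat\beta\|^2\to e_+$, $\hat\sigma^2\to1$ and $pt\to\rho$. Since $R=p(ptI+B)^{-1}$,

$$\frac{\hat\beta'R\hat\beta}p\to1,\qquad\frac{\|w\|^2}{p^2}\to e_--\frac1{e_+}>0,\qquad\frac\Lambda p\to e_+e_--1.$$

Substituting in Definition 1, we find

$$\big\|\hat\beta^U_{rot}-e_+(\rho I+B)^{-1}\hat\beta\big\|\to0.\tag{17}$$

Hence $\beta'\tilde u\to\rho\sqrt{e_-}$, while $\beta'u\to\rho/\sqrt{e_+}$. Both variables are bounded by $\|\beta\|$, so their expectations converge too. The ratio of the limits is $F(\rho)$.

**Part 2.** Give $\beta$ the prior $N(0,\rho I/p)$. Then $\|\beta\|^2\to\rho$, so (17) still holds. Given the data available to a direct rule, the posterior mean is $\bar\beta=\rho(\rho I+B)^{-1}\hat\beta$. By (3), the prior mean of $\mathcal U(q)-\mathcal U_{rot}(q)$ is at most

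$$\psi(q)\,\mathrm E\big[\|\bar\beta\|-\bar\beta'\tilde u\big].$$

This tends to zero by (17) and $\mathrm E\|\bar\beta\|^2\le\rho$. For a standard Gaussian population $\psi(q)$ does not depend on $p$, and $|\mathcal U(q)-\mathcal U_{rot}(q)|\le2\psi(q)\|\beta\|$. The prior probability of the shell $|\|\beta\|^2-\rho|\le\delta$ tends to one. The average of the difference over the shell, and hence its infimum there, therefore has upper limit at most zero. ∎
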